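# Reward-Blind Exploration: When Must the Relevance Dimension Be Doubled?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual bandit with a relevance relation, the reward of each of $K$ actions depends mainly on $d$ unknown types of context out of $D$. The RELEAF algorithm of Tekin and van der Schaar decides when to pay for a reward observation from the contexts alone, and it acts near-optimally whenever it does not pay. To do so it fills a table for every $2d$-tuple of types. We ask whether a reward-blind schedule forces this doubling. Let $\epsilon$ be the loss allowed in an unobserved step, $L$ the Lipschitz constant, and $\eta$ the residual effect of the other types. An unrestricted learner needs about $K\epsilon^{-2}D^d(L/\epsilon)^d$ observations. For blind learners the two exponents behave differently. The exponent of $L/\epsilon$ need not double. As $\epsilon/\eta$ grows it falls from $2d$ to $3d/2$, to $4d/3$, and on toward $d$, following the extremal numbers of graphs of high girth. The exponent of $D$ must double. If $L/\epsilon$ is at least a fixed power of $D$, a blind learner pays $D^{2d-o(1)}$ for every constant ratio $\epsilon/\eta$, and even for $\epsilon/\eta=o(\log\log D)$. The upper bounds use graph spanners. The main lower bound uses a new labeling of the grid, related to the grid Ramsey problem.

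## I. Introduction

In medical diagnosis, network security and recommendation, contexts are high dimensional and outcomes can be expensive to obtain. Often the outcome of an action is governed by a few types of context, which are unknown and differ between actions. Tekin and van der Schaar [1] formalized this with a *relevance relation* and proposed the algorithm RELEAF.

RELEAF has two properties that a regret bound does not capture. It is *safe*: with high probability, it chooses a near-optimal action in every step whose reward it does not observe. It is also *blind*: the decision to observe never depends on past rewards. A blind schedule can be run by someone with no access to the outcomes, and one schedule serves every outcome measured on the selected cases.

These properties come with large tables. Although only $d$ types matter for an action, RELEAF collects samples in every visited cell of every $2d$-tuple of types. Section IV-B of [1] supports this choice by showing that one greedy rule based on $d$-tuples fails. We ask what *every* safe and blind learner must pay. We let the remaining types change the mean reward by at most $\eta$. The model analyzed in [1] is $\eta=0$. A positive $\eta$ covers rewards that depend mostly on a few types, which is the situation that motivates [1].

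Write $\lambda=L/\epsilon$ for the resolution of the problem. Our contributions are as follows.

- We give a safe and blind algorithm that replaces each $2d$-dimensional table by a sparse graph. For $\eta=0$ its number of observations scales as $\lambda^d$ instead of $\lambda^{2d}$, which is optimal.
- For $\eta>0$ we determine the dependence on $\lambda$. It changes at $\epsilon/\eta=4,6,8,\dots$ according to the extremal numbers for girth. The full tables of RELEAF are optimal in the first range, $2<\epsilon/\eta<4$.
- Our main result is that the doubling in $D$ is unavoidable. When $\lambda$ is polynomial in $D$ and $\epsilon/\eta$ is constant or grows slowly, blindness raises the factor $D^d$ to at least $D^{2d-o(1)}$. In the growing case we prove a matching upper bound.

Section II discusses related work and Section III defines the problem. Section IV presents the algorithm and the bounds, and Section V concludes. Proofs are in the appendices.

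## II. Related Work

### A. Bandits with relevance relations

For $d=1$, RELEAF has regret $\tilde O(T^{2(\sqrt2-1)})$. Turğay, Bulucu and Tekin [2] obtain $\tilde O(T^{(2d+1)/(2d+2)})$ with free observations, again using $2d$-tuples. Variable selection [3] and general methods such as EXP4 [4] control cumulative regret without such tables. They do not guarantee every unobserved step on an arbitrary context sequence.

### B. Learning with a guarantee in every step

Safety is a requirement of KWIK type [5], and approximate models in that framework are studied in [6]. Strehl, Diuk and Littman [7] used $2d$-tuples to learn the structure of factored MDPs. Diuk, Li and Leffler [8] reduced this to $d$-tuples by observing when candidate predictors disagree. Our unrestricted benchmark, Theorem 2, adapts their idea. Such a schedule depends on the rewards, and our lower bounds show when this dependence is necessary.

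### C. Reward-independent sampling

Label-independent sampling appears in [9] for linear models and in [10] for classes of bounded eluder dimension. The work closest to ours is Damaschke's [11] (see also [12]). He characterized non-adaptive learning of Boolean juntas from noiseless membership queries by the connectivity of bipartite graphs attached to pairs of variable sets. We use the same kind of graph. Here the learner cannot choose the contexts, and errors accumulate along paths, so the lengths of paths matter.

### D. Extremal combinatorics

Our algorithm runs the greedy spanner construction [13] in edge-disjoint layers, as in [14]. Brakensiek et al. [16] relate girth to the conditional non-redundancy of binary constraints over a fixed alphabet, and Theorem 5 is an analogue of their upper bound.

Theorem 4 needs a growing alphabet. Its construction was suggested by Conlon, Fox, Lee and Sudakov [17], who color the grid with subpolynomially many colors and no alternating rectangle. That corresponds to excluding cycles of length four in our graphs, whereas we must exclude all cycles up to a growing length. We also borrow the use of a first differing coordinate from Mubayi [18].

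Table I summarizes our bounds. The function $\mathrm{ex}_k$ is defined in Section III.

**Table I.** Observations in units of $K/\epsilon^2$, up to logarithmic factors.

| Learner | Regime | Observations | Result |
|---|---|---|---|
| unrestricted | $\epsilon>2\eta$ | $(D\lambda)^d$, tight | Theorem 2 |
| blind | $\eta=0$ | at most $D^{2d}\lambda^d$, tight in $\lambda$ | Corollary 1 |
| blind | $2<\epsilon/\eta<4$ | $(D\lambda)^{2d}$, tight | Theorem 3 |
| blind | $2k<\epsilon/\eta<2k+2$, $D$ fixed | $\mathrm{ex}_k(\lambda^d)$, tight | Theorem 3 |
| blind | $1\ll\epsilon/\eta\ll\log\log D$, $\lambda=D^{\Theta(1)}$ | $D^{2d\pm o(1)}\lambda^d$, tight | Theorem 4 |
| blind | $\epsilon>2k\eta$, with $L,\epsilon,\eta$ fixed | at most $D^{d(1+1/k)}$ | Theorem 5 |

## III. Problem Formulation and Preliminaries

### A. Notation

Let $[n]=\{1,\dots,n\}$. A *tuple* $\boldsymbol v$ is a $d$-element subset of the set of types $[D]$, and $x_{\boldsymbol v}$ is the restriction of $x$ to $\boldsymbol v$. We fix $d$, assume $D\ge 2d$, and write $V=\binom Dd$. Constants may depend on $d$ and on any quantity declared fixed. A tilde hides powers of $\log(KDL/(\epsilon\delta))$.

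Let $\mathrm{ex}_k(M)$ be the largest number of edges in a simple bipartite graph with $M$ vertices on each side and no cycle of length at most $2k$. We use two known facts [13], [15].

- A graph on $n$ vertices with no cycle of length at most $2k$ has at most $2n^{1+1/k}$ edges. Hence $\mathrm{ex}_k(M)\le 8M^{1+1/k}$.
- For $k\in\{1,2,3,5\}$, $\mathrm{ex}_k(M)=\Theta(M^{1+1/k})$.

Splitting each side into $j$ parts also shows that $\mathrm{ex}_k(jM)\le j^2\,\mathrm{ex}_k(M)$.

### B. Problem formulation

There are $K\ge2$ actions. The contexts $x_1,x_2,\ldots\in[0,1]^D$ form an arbitrary finite or infinite sequence, fixed in advance. At time $t$ the learner sees $x_t$ and chooses an action $\alpha_t$ and a bit $\beta_t$. It observes the reward only if $\beta_t=1$. Rewards are independent over time and lie in $[0,1]$. Action $a$ has mean reward $\mu(a,x_t)$.

**Assumption (Similarity with slack).** For each action $a$ there is an unknown tuple $\mathcal R(a)$ such that, for all $x,x'$,
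$$|\mu(a,x)-\mu(a,x')|\le L\,\|x_{\mathcal R(a)}-x'_{\mathcal R(a)}\|_2+\eta .$$

The learner knows $d$, $L\ge1$ and $\eta\ge 0$. We call a function from $[0,1]^D$ to $[0,1]$ *admissible* if it satisfies this inequality for some tuple.

Let $\epsilon,\delta\in(0,1/8]$. A learner is **$\epsilon$-safe** if, for every instance and context sequence, with probability at least $1-\delta$,
$$\max_a\mu(a,x_t)-\mu(\alpha_t,x_t)\le\epsilon\quad\text{for all $t$ with }\beta_t=0 .$$
It is **blind** if $\beta_t$ is a function of $x_1,\dots,x_t$ and the learner's internal randomness. Our blind algorithms also choose the explored action without using rewards. Our lower bounds do not require this.

The cost of a learner is the supremum of $\mathbb E\sum_t\beta_t$ over instances and sequences. Let $N_{\rm all}(\epsilon)$ be the infimum of the cost over $\epsilon$-safe learners, and $N_{\rm blind}(\epsilon)$ the infimum over those that are also blind. If an observation costs $c_O$, the regret of an $\epsilon$-safe learner, as defined in [1], satisfies
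$$R(T)\le\epsilon T+(1+c_O)\sum_{t\le T}\beta_t \tag{1}$$
with probability at least $1-\delta$.

No learner has finite cost when $\epsilon<2\eta$. To see this, take distinct contexts and let all means be $1/2$. At any one context we may raise one mean and lower the others by $\min\{\eta,1/2\}$ without changing the past. So every step must be observed with probability at least $1-2\delta$.

## IV. Blind Learning of Relevance Relations

### A. Relevance learning with spanners

The algorithm RELSPAN has two parameters, an integer $k\ge1$ and an accuracy $\xi\in(0,1]$. Divide the range of each type into $m=\lceil L\sqrt d/\xi\rceil$ equal intervals. Each tuple $\boldsymbol v$ then has $M=m^d$ cells, and $p_{\boldsymbol v}(x)$ denotes the cell containing $x_{\boldsymbol v}$. By the Assumption,
$$p_{\mathcal R(a)}(x)=p_{\mathcal R(a)}(x')\ \Longrightarrow\ |\mu(a,x)-\mu(a,x')|\le\eta+\xi. \tag{2}$$
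Set
$$\theta=\eta+3\xi,\qquad n=\left\lceil\frac{\ln(2kKV^2M^2/\delta)}{2\xi^2}\right\rceil .$$

For each action and each unordered pair of distinct tuples $\{\boldsymbol v,\boldsymbol w\}$, the algorithm keeps $n$ bipartite graphs, called layers. Their two sides are the $\boldsymbol v$-cells and the $\boldsymbol w$-cells, and initially they have no edges. A graph is *deficient* at time $t$ if the distance in it from $p_{\boldsymbol v}(x_t)$ to $p_{\boldsymbol w}(x_t)$ exceeds $2k-1$.

Cells on opposite sides at distance at most $2k-1$ are joined by a walk of exactly $2k-1$ edges, since a walk may repeat an edge. When such a walk first exists for a pair of cells, the algorithm fixes one permanently, by a deterministic rule that ignores rewards.

> **RELSPAN at time $t$**
>
> 1. **Explore.** If some graph is deficient, take the first one in a fixed order. Play its action and observe the reward. Add the edge from $p_{\boldsymbol v}(x_t)$ to $p_{\boldsymbol w}(x_t)$ to this graph, and store the reward on that edge.
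> 2. **Exploit.** Otherwise do the following for each action $a$.
>    - For each ordered pair $\boldsymbol v\ne\boldsymbol w$, take the fixed walk from $p_{\boldsymbol v}(x_t)$ to $p_{\boldsymbol w}(x_t)$ in each layer. Let $\bar r^{\boldsymbol v,\boldsymbol w}_j$ be the average of the rewards on the $j$th edges of these $n$ walks.
>    - Say that $\boldsymbol v$ *supports* a number $\nu$ if, for every $\boldsymbol w\neq\boldsymbol v$,
>    $$|\nu-\bar r^{\boldsymbol v,\boldsymbol w}_1|\le\theta\quad\text{and}\quad|\bar r^{\boldsymbol v,\boldsymbol w}_j-\bar r^{\boldsymbol v,\boldsymbol w}_{j+1}|\le\theta\ \text{ for } j=2,4,\dots,2k-2 .$$
>    - Let $\hat\mu(a)$ be the largest number supported by some tuple, or $0$ if there is none.
>
>    Play an action maximizing $\hat\mu(a)$, and do not observe.

For $k=1$ the algorithm exploits only when the current joint cell of every pair of tuples has $n$ samples. This is the rule of RELEAF on a fixed grid. For larger $k$, two candidate tuples are compared through a chain of observations, and most joint cells are never sampled.

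**Theorem 1.** RELSPAN is blind and $2k(\eta+3\xi)$-safe. On every context sequence it makes at most $K\binom V2\,n\,\mathrm{ex}_k(M)$ observations.

*Proof.* See Appendix A. ∎

**Corollary 1.** If $\eta=0$, then $N_{\rm blind}(\epsilon)=\tilde O(K\epsilon^{-2}D^{2d}\lambda^d)$. For fixed $K,D,L,c_O$ and a known horizon $T$, RELSPAN has regret $\tilde O(T^{(d+2)/(d+3)})$ with probability at least $1-\delta$.

*Proof.* Take $k=\lceil\log_2\lambda\rceil$ and $\xi=\epsilon/(6k)$. Then $M=O((k\lambda)^d)$ and $M^{1/k}=O(1)$, which gives the first claim. For the second, take $\epsilon=\min\{1/8,T^{-1/(d+3)}\}$ in (1). ∎

For $d=1$ this lowers the regret exponent of RELEAF from $0.828\ldots$ to $3/4$, while keeping safety and blindness.

### B. What can a learner gain by looking at the rewards?

The following benchmark has no doubling in either parameter.

**Theorem 2.** Fix $C>2$. If $\epsilon\ge C\eta$, then $N_{\rm all}(\epsilon)=\tilde\Theta(K\epsilon^{-2}D^d\lambda^d)$.

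*Proof.* See Appendix C. ∎

Thus, for $\eta=0$ and fixed $D$, blindness costs only logarithmic factors. For $\eta>0$ the cost depends on how much the learner may amplify the slack.

**Theorem 3.** Fix an integer $k\ge1$ and a number $C\in(2k,2k+2)$, and let $\epsilon=C\eta$.

1. For fixed $D$, $\;N_{\rm blind}(\epsilon)=\tilde\Theta\big(K\epsilon^{-2}\,\mathrm{ex}_k(\lceil\lambda\rceil^d)\big)$.
2. If $k=1$, then for all $D\ge 2d$, $\;N_{\rm blind}(\epsilon)=\tilde\Theta\big(K\epsilon^{-2}D^{2d}\lambda^{2d}\big)$.

*Proof.* See Appendix D. ∎

The exponent of $\lambda$ is therefore $2d$ for $C\in(2,4)$, $3d/2$ for $C\in(4,6)$, $4d/3$ for $C\in(6,8)$, and $6d/5$ for $C\in(10,12)$. For general $k$ it equals $d(1+1/k)$ if and only if $\mathrm{ex}_k(M)=M^{1+1/k-o(1)}$, which is the exponent in Erdős's girth conjecture.

### C. The dependence on the number of types

The bound of Theorem 1 contains $D^{2d}$ for every $k$, because each pair of tuples has its own graphs. One observation could supply an edge to all pairs at once, so one might expect this exponent also to fall toward $d$ as $k$ grows. Our main result shows that it does not.

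**Theorem 4.** Fix $\gamma>0$, and let $D\to\infty$ with $\eta>0$, $\lambda\ge D^\gamma$ and $\epsilon/\eta=o(\log\log D)$. Then
$$N_{\rm blind}(\epsilon)\ \ge\ K\epsilon^{-2}\lambda^d\,D^{2d-o(1)} .$$
Suppose in addition that $\epsilon/\eta\to\infty$ and that $K$, $\lambda$ and $1/\delta$ are at most polynomial in $D$. Then
$$N_{\rm blind}(\epsilon)=K\epsilon^{-2}\lambda^d\,D^{2d\pm o(1)}=D^{d\pm o(1)}\,N_{\rm all}(\epsilon).$$

*Proof.* See Appendix E. ∎

The proof constructs $D^{2d-o(1)}\lambda^d$ contexts on a grid with $O(\lambda)$ values per type. Each of them lies on no short cycle in the graph of some pair of tuples, and a blind learner must observe all of them.

Long cycles are essential to this construction. If a context lies on no cycle at all, its indicator is a function of one tuple minus a function of another. These indicators are linearly independent, so there can be only $O(D^d\lambda^d)$ such contexts.

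**Remark 1.** Slack also arises from finite precision. Suppose that $\eta=0$, but the learner is told only which interval $[js,(j+1)s)$ contains each type. Then the lower bound of Theorem 4 holds when $\lambda\ge D^\gamma$ and $1\le\epsilon/(Ls)=o(\log\log D)$; see Appendix B. For comparison, the guarantee in [1] for $d=1$ and intervals of length $s$ is $\epsilon=16Ls$.

Some growth of the resolution is necessary in Theorem 4.

**Theorem 5.** Fix $L$, $\eta$, $k$ and $\epsilon>2k\eta$. Then $N_{\rm blind}(\epsilon)=\tilde O(KD^{d(1+1/k)})$.

*Proof.* See Appendix F. ∎

## V. Conclusion

The $2d$-tuples of RELEAF carry two separate costs. The cost in resolution can be removed with spanners, at a rate set by the girth problem. The cost in the number of types cannot be removed by any blind schedule when the resolution is polynomial in $D$ and the allowed loss is a constant multiple of the slack. A schedule that looks at the rewards removes both.

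Two cases are not settled here. For $\eta=0$ and exact contexts, blindness costs only logarithmic factors when $D$ is fixed, and only $D^{o(1)}$ (up to logarithms) when $L$ and $\epsilon$ are fixed. We do not know its cost when $D$ and $\lambda$ grow together. For a constant ratio $\epsilon/\eta\in(2k,2k+2)$ with $k\ge2$, the joint bounds of Theorems 1 and 4 differ by a factor of up to $\lambda^{d/k}D^{o(1)}$, apart from logarithms.

## References

[1] C. Tekin and M. van der Schaar, "RELEAF: An algorithm for learning and exploiting relevance," *IEEE J. Sel. Topics Signal Process.*, 2015.

[2] E. Turğay, C. Bulucu and C. Tekin, "Exploiting relevance for online decision-making in high-dimensions," arXiv:1907.00783.

[3] W. Li, N. Chen and L. J. Hong, "Dimension reduction in contextual online learning via nonparametric variable selection," arXiv:2009.08265.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

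[5] L. Li, M. Littman, T. Walsh and A. Strehl, "Knows what it knows: A framework for self-aware learning," *Mach. Learn.*, 2011.

[6] I. Szita and C. Szepesvári, "Agnostic KWIK learning and efficient approximate reinforcement learning," *COLT*, 2011.

[7] A. Strehl, C. Diuk and M. Littman, "Efficient structure learning in factored-state MDPs," *AAAI*, 2007.

[8] C. Diuk, L. Li and B. Leffler, "The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning," *ICML*, 2009.

[9] N. Cesa-Bianchi, C. Gentile and F. Orabona, "Robust bounds for classification via selective sampling," *ICML*, 2009.

[10] A. Pacchiano, J. N. Lee and E. Brunskill, "Experiment planning with function approximation," arXiv:2401.05193.

[11] P. Damaschke, "Adaptive versus nonadaptive attribute-efficient learning," *Mach. Learn.*, 2000.

[12] N. H. Bshouty and A. Costa, "Exact learning of juntas from membership queries," *Theor. Comput. Sci.*, 2018.

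[13] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, 1993.

[14] I. Koutis, "Simple parallel and distributed algorithms for spectral graph sparsification," *SPAA*, 2014.

[15] Z. Füredi and M. Simonovits, "The history of degenerate (bipartite) extremal graph problems," in *Erdős Centennial*, 2013.

[16] J. Brakensiek, V. Guruswami, B. M. P. Jansen, V. Lagerkvist and M. Wahlström, "The richness of CSP non-redundancy," arXiv:2507.07942.

[17] D. Conlon, J. Fox, C. Lee and B. Sudakov, "On the grid Ramsey problem and related questions," arXiv:1405.6587.

[18] D. Mubayi, "Edge-coloring cliques with three colors on all 4-cliques," *Combinatorica*, 1998.

[19] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

## Appendix A: Proof of Theorem 1

The graphs and the fixed walks depend only on the contexts, so the algorithm is blind. Each observation adds one edge to one graph, between vertices at distance at least $2k+1$. Hence no graph has a repeated edge or a cycle of length at most $2k$. There are $K\binom V2n$ graphs, which gives the bound on observations.

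Each average $\bar r_j^{\boldsymbol v,\boldsymbol w}$ is determined by an action, a pair of tuples, a pair of cells and a position on the walk. So at most $kKV^2M^2$ distinct averages are ever used. Each involves rewards from $n$ distinct, deterministic times. By Hoeffding's inequality and the choice of $n$, with probability at least $1-\delta$ all of them are within $\xi$ of their expectations. Assume this event, and fix an exploitation step $t$ and an action $a$.

*The tuple $\boldsymbol v=\mathcal R(a)$ supports $\mu(a,x_t)$.* In each walk starting from $p_{\boldsymbol v}(x_t)$, the context of the first edge shares its $\boldsymbol v$-cell with $x_t$. For even $j$, the contexts of edges $j$ and $j+1$ share a $\boldsymbol v$-cell. By (2), the corresponding expectations differ by at most $\eta+\xi$. Noise adds at most $2\xi$.

*Any two supported numbers differ by at most $2k\theta$.* Suppose that $\boldsymbol v$ supports $\nu$ and $\boldsymbol w$ supports $\nu'$. If $\boldsymbol v=\boldsymbol w$, both numbers are within $\theta$ of a common average. Otherwise $\bar r_j^{\boldsymbol w,\boldsymbol v}=\bar r_{2k-j}^{\boldsymbol v,\boldsymbol w}$, and we consider the sequence
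$$\nu,\ \bar r_1^{\boldsymbol v,\boldsymbol w},\ \dots,\ \bar r_{2k-1}^{\boldsymbol v,\boldsymbol w},\ \nu' .$$
The conditions for $\boldsymbol v$ and for $\boldsymbol w$ alternately bound its $2k$ increments by $\theta$.

It follows that $\mu(a,x_t)\le\hat\mu(a)\le\mu(a,x_t)+2k\theta$ for every $a$. Therefore
$$\max_a\mu(a,x_t)\le\hat\mu(\alpha_t)\le\mu(\alpha_t,x_t)+2k\theta. \qquad∎$$

## Appendix B: Two Lemmas for the Lower Bounds

**Lemma 1.** Let $\epsilon<\Delta\le1/4$, and let $Z$ be a finite set of contexts. Suppose that for each $z\in Z$ there are admissible functions $f_z,g_z$ that agree on $Z\setminus\{z\}$, with $f_z(z)=\frac12$ and $g_z(z)=\frac12+\Delta$. Then
$$N_{\rm blind}(\epsilon)\ge \frac{K|Z|}{200\Delta^2}.$$
If $f_z$ does not depend on $z$, the same bound holds for $N_{\rm all}(\epsilon)$.

*Proof.* Present each context in a block of $b=\lceil K/(100\Delta^2)\rceil$ consecutive steps, with Bernoulli rewards. Fix $z$. In instance $P_0$ every action has mean $f_z$. In instance $P_a$ action $a$ has mean $g_z$, and the others have mean $f_z$.

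Let $E$ be the event that the block of $z$ contains an unobserved step. Let $E_a\subseteq E$ be the event that the first such step plays an action other than $a$. Safety gives $P_a(E_a)\le\delta$.

Consider the history up to the last decision in this block. The earlier blocks have the same reward laws in all these instances, and the history contains at most $b-1$ rewards from this block. Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le3\Delta^2$, the chain rule gives
$$\sum_a\mathrm{KL}(P_0\|P_a)\le3\Delta^2(b-1)\le 3K/100$$
for the laws of this history. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{3/200}<1/8$. Thus
$$\Big(1-\frac1K\Big)P_0(E)=\frac1K\sum_aP_0(E_a)\le\delta+\frac18\le\frac14 .$$

So $P_0(E)\le1/2$, and under $P_0$ the block has at least $b/2$ observations in expectation. For a blind learner this expectation is the same in every instance, so we may sum over $z$. If $f_z$ does not depend on $z$, then neither does $P_0$, and we may sum for any learner. ∎

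Let $Z$ be a finite family of words in $\{0,\dots,h\}^D$. For tuples $\boldsymbol v\ne\boldsymbol w$, let $G_{\boldsymbol v,\boldsymbol w}$ be the bipartite multigraph that has, for each $z\in Z$, an edge from the left vertex $z_{\boldsymbol v}$ to the right vertex $z_{\boldsymbol w}$.

For $k\ge1$, call $Z$ **$k$-critical** if each $z\in Z$ has a pair $\boldsymbol v,\boldsymbol w$ such that deleting the edge of $z$ from $G_{\boldsymbol v,\boldsymbol w}$ leaves its ends at distance at least $2k+1$. The words of a critical family are necessarily distinct.

**Lemma 2.** Let $\epsilon<\Delta\le\min\{(2k+2)\eta,\,1/4\}$ and $1\le h\le L/\Delta$. If $Z\subseteq\{0,\dots,h\}^D$ is $k$-critical, then $N_{\rm blind}(\epsilon)\ge K|Z|/(200\Delta^2)$.

*Proof.* Use the contexts $z/h$. Fix $z$ and its pair $\boldsymbol v,\boldsymbol w$, and delete the edge of $z$. For each vertex, let $\rho$ be its distance from $z_{\boldsymbol v}$, truncated at $2k+1$. Then
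$$\rho(z_{\boldsymbol v})=0,\qquad\rho(z_{\boldsymbol w})=2k+1,\qquad|\rho(z'_{\boldsymbol v})-\rho(z'_{\boldsymbol w})|\le1\ \text{ for }z'\ne z .$$
Let $\eta_0=\Delta/(2k+2)\le\eta$. Put $f(z/h)=\frac12$ and $g(z/h)=\frac12+\Delta$. For $z'\ne z$ put
$$f(z'/h)=g(z'/h)=\tfrac12+\eta_0\max\{\rho(z'_{\boldsymbol v}),\rho(z'_{\boldsymbol w})\}.$$
For every $z'\in Z$, including $z$, we can then write
$$f(z'/h)=\tfrac12+\eta_0\rho(z'_{\boldsymbol v})+e_f(z'),\qquad g(z'/h)=\tfrac12+\eta_0\rho(z'_{\boldsymbol w})+e_g(z'),$$
with remainders $e_f,e_g\in[0,\eta_0]$.

Distinct grid points are at least $1/h\ge\Delta/L$ apart, so the map $z'_{\boldsymbol v}/h\mapsto\eta_0\rho(z'_{\boldsymbol v})$ is $L$-Lipschitz. By McShane's extension followed by clipping, it extends to an $L$-Lipschitz map from $[0,1]^d$ to $[0,\Delta-\eta_0]$. Set the remainder to zero at all other contexts. This makes $f$ admissible with tuple $\boldsymbol v$. In the same way $g$ is admissible with tuple $\boldsymbol w$. Now apply Lemma 1. ∎

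*The variant needed for Remark 1.* For rounded contexts and no slack, Lemma 2 holds with $Ls/2$ in place of $\eta$, provided that $(h+1)(2s+\Delta/L)\le1$.

To prove this, let $s'$ be the least multiple of $s$ with $s'\ge s+\Delta/L$, and place the word $z'$ at $s'z'$. Given the target $z$, add $e_f(z')/L$ to one fixed type in $\boldsymbol v\setminus\boldsymbol w$, and add $e_g(z')/L$ to one fixed type in $\boldsymbol w\setminus\boldsymbol v$. These shifts lie in $[0,s/2]$, so what the learner is told does not depend on $z$.

For two words with the same $z'_{\boldsymbol v}$, the values of $f$ differ by $L$ times the distance in $\boldsymbol v$. For two words with different $z'_{\boldsymbol v}$, that distance is at least $\Delta/L$. So $f$ extends to an $L$-Lipschitz function of $x_{\boldsymbol v}$, and likewise $g$ for $\boldsymbol w$. The proof of Lemma 1 is unchanged.

When $\epsilon\ge Ls$ and $\Delta=2\epsilon$, we may take $h=\lfloor\lambda/4\rfloor-1$. With this value Appendix E gives Remark 1.

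## Appendix C: Proof of Theorem 2

*Lower bound.* Let $\Delta=2\epsilon$ and $h=\lfloor L/\Delta\rfloor$. Take the contexts $z/h$, where $z\in\{0,\dots,h\}^D$ has exactly $d$ nonzero entries. For $z$ with support $\boldsymbol v$, put
$$f_z\equiv\tfrac12,\qquad g_z(x)=\tfrac12+\big(\Delta-L\|x_{\boldsymbol v}-z_{\boldsymbol v}/h\|_2\big)_+ .$$
Every other word differs from $z$ on $\boldsymbol v$, so Lemma 1 applies to these $Vh^d$ contexts.

*Algorithm.* Let $\xi=(\epsilon-2\eta)/5=\Theta(\epsilon)$, and use the cells of Section IV-A. Put $W=KVM(5+\eta/\xi)$. Let $n$ be the least positive integer with $4W^2ne^{-2n\xi^2}\le\delta$. Then $n\ge1/\xi$ and $n=\tilde O(\xi^{-2})$.

For each action, tuple and cell, keep two numbers, lo and hi. At time $t$ only the cells containing $x_t$ are consulted.

1. If one of these cells has fewer than $n$ initial samples for some action, observe that action and assign the sample to this cell. After its $n$th sample, set lo and hi to the sample mean.
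2. Otherwise call a tuple *active* for $a$ if its current cell has $\mathrm{hi}-\mathrm{lo}\le\eta+3\xi$. Suppose some action has active tuples $\boldsymbol v,\boldsymbol w$, possibly equal, with $\mathrm{lo}_{\boldsymbol v}>\mathrm{hi}_{\boldsymbol w}+\xi$. Then observe its reward $r$, and update both $\mathrm{lo}_{\boldsymbol v}$ and $\mathrm{hi}_{\boldsymbol w}$ by the rule $\nu\leftarrow\nu+(r-\nu)/n$.
3. Otherwise let $\hat\mu(a)$ be the largest lo among the tuples active for $a$, or $0$ if there are none. Play a maximizer of $\hat\mu$ without observing.

*Cost.* Step 1 occurs at most $KVMn$ times. Each occurrence of step 2 raises $\sum(\mathrm{hi}-\mathrm{lo})$, summed over all initialized cells, by $(\mathrm{lo}_{\boldsymbol v}-\mathrm{hi}_{\boldsymbol w})/n>\xi/n$. Each term starts at $0$. It changes only while it is at most $\eta+3\xi$, and then by at most $1/n\le\xi$, so it never exceeds $\eta+4\xi$. Hence step 2 occurs at most $KVMn(4+\eta/\xi)$ times. The total is at most $Wn=\tilde O(K\epsilon^{-2}D^d\lambda^d)$.

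*Safety.* Each stored number is a convex combination of rewards from its cell, with weights that depend only on how often it has been updated. The squared weights sum to at most $1/n$. This follows by induction from $(1-1/n)^2/n+1/n^2\le1/n$.

Each update is decided before its reward is seen, so the successive noise terms are martingale differences. By the Azuma–Hoeffding inequality, the weighted noise after a given number of updates exceeds $\xi$ in absolute value with probability at most $2e^{-2n\xi^2}$. There are at most $2KVM\cdot Wn$ values to control. So with probability at least $1-\delta$ none has noise above $\xi$.

On this event, (2) shows that $\mathcal R(a)$ is always active, and that its two numbers are within $\eta+2\xi$ of $\mu(a,x_t)$. In step 3 we have $\mathrm{lo}_{\mathcal R(a)}\le\hat\mu(a)\le\mathrm{hi}_{\mathcal R(a)}+\xi$. The loss is therefore at most $2\eta+5\xi=\epsilon$. ∎

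## Appendix D: Proof of Theorem 3

For the upper bounds, apply Theorem 1 with $\xi=(\epsilon/(2k)-\eta)/3=\Theta(\epsilon)$.

For the lower bounds, let $\Delta=(2k+2)\eta\in(\epsilon,2\epsilon]$ and $h=\lfloor L/\Delta\rfloor=\Theta(\lambda)$. Apply Lemma 2 to the following families.

For part 1, take an extremal graph for $\mathrm{ex}_k(h^d)$ whose sides are two copies of $[h]^d$. Encode each edge by writing its two ends in the first $2d$ types and zeros elsewhere. This family is $k$-critical. By $\mathrm{ex}_k(jM)\le j^2\mathrm{ex}_k(M)$, constant factors in the argument of $\mathrm{ex}_k$ change its value only by constant factors.

For part 2, take all $\binom D{2d}h^{2d}$ words with exactly $2d$ nonzero entries. Split the support of a word into $\boldsymbol v$ and $\boldsymbol w$. No other word agrees with it on both tuples, so the family is $1$-critical. ∎

## Appendix E: Proof of Theorem 4

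### A. A labeling of the grid

Think of $(u,y)$ as a point of a square grid. It gives a short label to every row $u'$ and every column $y'$. For each pair $(u',y')$, the row and the column each compute a number from their own label. The two numbers must nearly agree, except when $(u',y')=(u,y)$, where they must be far apart.

**Lemma 3.** Let $\kappa\ge1$, $B\ge2$ and $J$ be integers with $\log_2J\ge B^{2\kappa+1}$. There are a set $I$ of size $J$, an integer $H\le2J^{6/B}$, labelings $P,Q:I^3\to[H]$, and functions $\phi,\psi:I^4\to\{0,\dots,\kappa\}$ of $(u,y,u',y')$ with the following properties.

- **(a)** For fixed $u',y'$, the value of $\phi$ is determined by $P(u,y,u')$, and the value of $\psi$ is determined by $Q(u,y,y')$.
- **(b)** If $u=u'$ then $\phi=0$. If $y=y'$ then $\psi=\kappa$.
- **(c)** If $(u,y)\ne(u',y')$ then $|\phi-\psi|\le1$.

*Proof.* Let $\Gamma=B^\kappa$ and $q=2^{\lceil(\log_2J)/\Gamma\rceil}$. The hypothesis on $J$ gives
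$$J\le q^\Gamma\le2^\Gamma J\le J^2,\qquad q\ge2^{B\Gamma}\ge\Gamma^2 .$$
Choose $I\subseteq\mathbb F_q^\Gamma$ of size $J$, and distinct points $\omega_{i,p}\in\mathbb F_q$ for $i,p\in[\Gamma]$. Let $\pi_y$ be the polynomial of degree less than $\Gamma$ with coefficient vector $y$.

For $i\in[\Gamma]$ and $0\le j\le\kappa$, define two statements.

- $U(i,j)$: $u_i\ne u'_i$, and $u_p=u'_p$ for all $p$ with $\max\{0,i-B^j\}<p<i$.
- $Y(i,j)$: $\pi_y(\omega_{i,p})=\pi_{y'}(\omega_{i,p})$ for all $p\in[B^j]$.

Each statement at level $j$ implies the same statement at all lower levels. With $\max\emptyset=0$, set
$$\phi=\max\{j\in[\kappa]:\ U(i,j)\text{ and }Y(i,j-1)\text{ hold for some }i\}.$$
Set $\psi=\kappa$ if $y=y'$. Otherwise set
$$\psi=\max\{j\in[\kappa]:\ U(i,j-1)\text{ and }Y(i,j)\text{ hold for some }i\}.$$

*Property (b).* If $u=u'$, no statement $U(i,j)$ holds, so $\phi=0$. The claim for $\psi$ is part of its definition.

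*Property (c).* Suppose first that $y=y'$ and $u\ne u'$. The first position $i$ where $u$ and $u'$ differ satisfies $U(i,\kappa)$, and all statements $Y$ hold. So $\phi=\kappa=\psi$.

Now suppose that $y\ne y'$. If $\phi=j\ge2$ with witness $i$, then $U(i,j-2)$ and $Y(i,j-1)$ hold, so $\psi\ge j-1$. If $\psi=j\ge2$ with witness $i$, then $U(i,j-1)$ and $Y(i,j-2)$ hold, so $\phi\ge j-1$. Both functions are nonnegative, so (c) follows.

*The label $P(u,y,u')$.* For each $i$, record the largest $j_i\in[\kappa]$ such that $U(i,j_i)$ holds, with $j_i=0$ if there is none. When $j_i\ge1$, also record $\pi_y(\omega_{i,p})$ for $p\in[B^{j_i-1}]$. This label does not involve $y'$, and together with $y'$ it determines $\phi$.

The integer intervals $(i-B^{j_i},i]$ with $j_i\ge1$ are disjoint, because the right endpoint of each is the only position in it where $u$ and $u'$ differ. They all lie in $(-\Gamma,\Gamma]$. So their lengths sum to at most $2\Gamma$, and the label records at most $2\Gamma/B$ field elements.

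*The label $Q(u,y,y')$.* If $y=y'$, use a special symbol. Otherwise, for each $i$, record the largest $j_i\in[\kappa]$ such that $Y(i,j_i)$ holds, with $j_i=0$ if there is none. When $j_i\ge1$, also record $u_p$ for $\max\{0,i-B^{j_i-1}\}<p\le i$. This label does not involve $u'$, and together with $u'$ it determines $\psi$. This proves (a).

The nonzero polynomial $\pi_y-\pi_{y'}$ has fewer than $\Gamma$ roots. So $\sum_{i:j_i\ge1}B^{j_i}<\Gamma$, and this label records fewer than $\Gamma/B$ field elements.

*Counting.* Since $\kappa+1\le2^\Gamma\le q^{1/B}$, the number of values of each labeling is at most
$$(\kappa+1)^\Gamma q^{2\Gamma/B}+1\le q^{3\Gamma/B}+1\le2J^{6/B}. \qquad∎$$

### B. A large critical family

**Lemma 4.** Let $k\ge1$, $B\ge2$ and $J=\lfloor D/(2d)\rfloor$ satisfy $\log_2J\ge B^{4k+3}$. Let $H$ be given by Lemma 3 with $\kappa=2k+1$. For every $h\ge H^d$ there is a $k$-critical family in $\{0,\dots,h\}^D$ of size $J^{2d}\lfloor h/H^d\rfloor^d$.

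*Proof.* Form $d$ row groups and $d$ column groups of types. These $2d$ groups are disjoint, and each is indexed by $I$. Any remaining types always hold $0$.

Let $h_0=\lfloor h/H^d\rfloor$. For each $(\boldsymbol u,\boldsymbol y,\boldsymbol c)\in I^d\times I^d\times[h_0]^d$, with components $u^i,y^i,c^i$, define a word as follows.

- Type $u'$ of row group $i$ holds $\big(c^i,\ (P(u^i,y^j,u'))_{j\in[d]}\big)$.
- Type $y'$ of column group $j$ holds $\big(c^j,\ (Q(u^i,y^j,y'))_{i\in[d]}\big)$.

Each type takes at most $h_0H^d\le h$ values, which we encode injectively in $[h]$.

Fix a target $(\bar{\boldsymbol u},\bar{\boldsymbol y},\bar{\boldsymbol c})$. Let $\boldsymbol v$ contain type $\bar u^i$ of each row group $i$, and let $\boldsymbol w$ contain type $\bar y^j$ of each column group $j$. For any word $z$, both $z_{\boldsymbol v}$ and $z_{\boldsymbol w}$ determine $\boldsymbol c$. So a path in $G_{\boldsymbol v,\boldsymbol w}$ between the ends of the target edge uses only words with $\boldsymbol c=\bar{\boldsymbol c}$.

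For such a word, let $\phi_{ij}$ and $\psi_{ij}$ be the values of $\phi$ and $\psi$ at $(u^i,y^j,\bar u^i,\bar y^j)$. Put
$$\Phi=\max_i\min_j\phi_{ij},\qquad\Psi=\max_i\min_j\psi_{ij}.$$
By (a), $\Phi$ is a function of the left vertex $z_{\boldsymbol v}$, and $\Psi$ is a function of the right vertex $z_{\boldsymbol w}$. By (b), the target has $\Phi=0$ and $\Psi=\kappa$.

We claim that $|\Phi-\Psi|\le1$ for every other word with $\boldsymbol c=\bar{\boldsymbol c}$.

- Suppose that $y^{j_0}\ne\bar y^{j_0}$ for some $j_0$, and fix $i$. If $u^i\ne\bar u^i$, then (c) applies to every $j$, so the two minima over $j$ differ by at most $1$. If $u^i=\bar u^i$, then every $\phi_{ij}$ is $0$ by (b), and $\psi_{ij_0}\le1$ by (c), so the same holds. Taking the maximum over $i$ gives the claim.
- Suppose that $\boldsymbol y=\bar{\boldsymbol y}$. Then every $\psi_{ij}$ equals $\kappa$, so $\Psi=\kappa$. Some $i$ has $u^i\ne\bar u^i$, and for this $i$ property (c) gives $\min_j\phi_{ij}\ge\kappa-1$. So $\Phi\in\{\kappa-1,\kappa\}$.

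Give each left vertex the value $\Phi$ and each right vertex the value $\Psi$. Along a path that joins the ends of the target edge without using it, this value goes from $0$ to $\kappa$ in steps of at most $1$. The path therefore has at least $\kappa=2k+1$ edges. ∎

### C. Choice of the parameters

For the lower bound, take
$$\Delta=2\epsilon,\qquad k=\lceil\epsilon/\eta\rceil,\qquad h=\lfloor L/\Delta\rfloor,\qquad B=\big\lfloor(\log_2J)^{1/(4k+3)}\big\rfloor .$$
Since $k=o(\log\log D)$, we have $B\to\infty$, and hence $H=D^{o(1)}$. Since $\lambda\ge D^\gamma$, we have $h\ge H^d$ for large $D$. Lemma 4 then gives a $k$-critical family of size at least $D^{2d-o(1)}\lambda^d$. Because $\Delta\le(2k+2)\eta$, Lemma 2 gives the lower bound.

For the upper bound, apply Theorem 1 with $k=\lfloor\epsilon/(4\eta)\rfloor$ and $\xi=\epsilon/(12k)$. Then $2k(\eta+3\xi)\le\epsilon$. Under the additional hypotheses, $k\to\infty$ and
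$$M=O((k\lambda)^d),\qquad M^{1/k}=D^{o(1)},\qquad n\le\epsilon^{-2}D^{o(1)} .$$
The number of observations is thus at most $K\epsilon^{-2}\lambda^dD^{2d+o(1)}$. The comparison with $N_{\rm all}$ follows from Theorem 2. ∎

## Appendix F: Proof of Theorem 5

Let $\xi=(\epsilon/(2k)-\eta)/5$ and $\tau=\eta+5\xi$, so that $2k\tau=\epsilon$. Let $\mathcal F$ be the set of functions that are constant on the cells of some tuple and take values in $\xi\mathbb Z\cap[0,1]$. Then $|\mathcal F|\le V(1+1/\xi)^M=O(D^d)$.

On each cell of $\mathcal R(a)$, round the midpoint of the range of $\mu(a,\cdot)$ down to a multiple of $\xi$. By (2), this gives $f_a\in\mathcal F$ that is uniformly within $\sigma=(\eta+3\xi)/2$ of $\mu(a,\cdot)$.

*Schedule.* For each action keep $n=\lceil\ln(2K|\mathcal F|/\delta)/(2\xi^2)\rceil$ lists of observed steps. A list is deficient at time $t$ if some $f,g\in\mathcal F$ differ by at most $\tau$ at all of its contexts, but by more than $(2k-1)\tau$ at $x_t$. If some list is deficient, take the first one, observe its action, and append the step. Record one such pair $\{f,g\}$ as an edge for this list. This schedule is blind.

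The edges of one list contain no repeated edge and no cycle of length at most $2k$. Otherwise consider the context of the earliest edge in the cycle. There its ends differ by more than $(2k-1)\tau$, while the ends of each of the at most $2k-1$ other edges differ by at most $\tau$. This is impossible. So the total number of observations is at most $2Kn|\mathcal F|^{1+1/k}=\tilde O(KD^{d(1+1/k)})$.

*Decisions.* For each action we run a tournament of Scheffé type [19]. Suppose that each of its lists contains a step at which $f$ and $g$ differ by more than $\tau$. Let $t_\ell$ be the first such step in list $\ell$, let $r_{t_\ell}$ be its reward, and let $s_\ell$ be the sign of $(f-g)(x_{t_\ell})$. Discard $f$ if
$$\Big|\frac1n\sum_{\ell=1}^n s_\ell\big(f(x_{t_\ell})-r_{t_\ell}\big)\Big|>\frac\tau2,$$
and apply the same test, with the same signs, to $g$. The two averages differ by more than $\tau$, so at least one function is discarded.

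The times $t_\ell$ are distinct and deterministic, and $\tau/2=\sigma+\xi$. By Hoeffding's inequality and a union bound over actions and opponents, with probability at least $1-\delta$ no $f_a$ is ever discarded for action $a$.

When no list is deficient, any two surviving functions differ by at most $(2k-1)\tau$ at $x_t$. Let $\hat\mu(a)$ be the largest value at $x_t$ of a survivor for $a$, or $0$ if there is none, and play a maximizer without observing. On the event above,
$$\mu(a,x_t)-\sigma\le\hat\mu(a)\le\mu(a,x_t)+\sigma+(2k-1)\tau .$$
The loss is at most $2\sigma+(2k-1)\tau\le2k\tau=\epsilon$. ∎
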